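# EQUIVALENCE AND EXACT PENALIZATION OF THE Ψ-REFORMULATION WITHOUT LOWER-LEVEL CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ψ-reformulation of a bilevel program replaces the lower-level value function by a max–min function that is continuous without any constraint qualification. We ask how often this reformulation is correct, and how often a power of Ψ is an exact penalty. We assume continuous data on compact sets and upper-level constraints that involve only the leader's variable. Every such problem lies in an explicit two-parameter family. Outside countably many Lipschitz curves of parameters, the reformulation has the correct optimal value. For $0<\theta\le 1/2$, the penalty $\Psi^\theta$ is exact outside a set of zero $(1+2\theta)$-dimensional Hausdorff measure. In particular, $\sqrt\Psi$ is exact almost everywhere, and the penalty parameter obeys a dimension-free tail bound. The dimension $1+2\theta$, the exponent $1/2$ and the order of the tail are all sharp. For prevalent lower-level data we also treat all local solutions and, when the data are Lipschitz, derive primal and dual second-order necessary conditions.

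**Keywords.** Bilevel optimization; Exact penalty; Hausdorff dimension; Partial calmness; Ψ-reformulation.

**2020 Mathematics Subject Classification.** 90C31, 90C46, 28A78.

## 1. Introduction

In a bilevel program, a leader optimizes over the optimal responses of a follower. We consider
$$\min_{x,y}\{F(x,y)\mid x\in X,\ y\in S(x)\},\tag{BOP}$$
where $X=\{x\in\mathbb R^n\mid G(x)\le0\}$ and $S(x)$ is the solution set of
$$\min_y\{f(x,y)\mid y\in Z,\ g_j(x,y)\le 0,\ j=1,\dots,q\}.\tag{$P[x]$}$$
Throughout, $X$ and $Z\subset\mathbb R^m$ are nonempty and compact, and $F,f,g_j$ are continuous.

Without a constraint qualification, the value function $\varphi$ of $(P[x])$ may be discontinuous. Ye [18] therefore replaced $f-\varphi$ by
$$\Psi(x,y)=\max_{z\in Z}\min\{f(x,y)-f(x,z),\,-\hat g(x,z)\},\qquad \hat g=\max_j g_j .$$
This function is continuous, and it is Lipschitz if the data are. It leads to the problem
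$$\min_{x,y}\{F(x,y)\mid (x,y)\in X\times Z,\ \hat g(x,y)\le0,\ \Psi(x,y)\le0\}.\tag{LLΨR}$$
Dardour, Lafhim and Kalmoun [3] derive second-order necessary conditions from (LLΨR). Their argument uses the equivalence of (LLΨR) with (BOP) and its partial calmness in the sense of Ye and Zhu [19]. Without a lower-level constraint qualification, both can fail (Examples 3.1 and 3.2). We ask how exceptional these failures are.

Partial calmness is known to be restrictive [8, 15]. Fractional powers of suitable residuals are exact penalties under uniform parametric error bounds [20]. They are also exact for subanalytic data, with an exponent that depends on the problem [14]. Ke, Yao, Ye and Zhang [12] proved that a combined value function and stationarity reformulation is generically partially calm. Like the structure theory of Jongen and Shikhman [11], their result concerns smooth data and one upper-level variable. In general, smooth bilevel programs are as hard as lower semicontinuous minimization [1], and small perturbations cannot restore lower-level regularity at every $x$ [10].

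Our approach does not try to make the lower level regular. We normalize $0\le F\le1$ and embed the given problem in the family
$$f^{t}=f+tF,\qquad g_j^{t,s}=g_j+tF-s,\qquad (t,s)\in\mathbb R^2.\tag{1.1}$$
We prove the following.

1. Outside countably many Lipschitz curves of parameters, (LLΨR) has the same value as (BOP) and as its pessimistic version (Theorem 3.1).
2. For $0<\theta\le1/2$, the penalty $\Psi^\theta$ is exact outside a set of zero $(1+2\theta)$-dimensional measure, with a quantitative bound (Theorem 3.2).
3. For each such $\theta$, the exceptional set can have dimension exactly $1+2\theta$ (Theorem 4.1).

Since $0\le\Psi\le f-\varphi$ at lower-level feasible points, exactness of $\Psi^\theta$ implies exactness of $(f-\varphi)^\theta$. The converse is false. In Example 3.2, $f-\varphi$ is exact and no power of $\Psi$ is, and this persists under small smooth changes of the follower's objective and small shifts of the right-hand side.

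The idea of adding a multiple of $F$ to $f$ is due to Molodtsov [16]; see also [13]. Deducing calmness almost everywhere from monotonicity of an optimal value goes back to Clarke [2]. In the family (1.1), ordinary monotonicity is replaced by a one-sided transport inequality (Lemma 3.1), which we exploit through a covering argument in the space of lines.

Section 2 fixes the notation. Section 3 proves equivalence and exactness, and Section 4 proves sharpness. Section 5 treats local solutions and second-order conditions.

## 2. Preliminaries

### 2.1. Notation and optimal values

After a positive affine change of $F$, we assume $0\le F\le 1$. **An infeasible problem is assigned the value 2.** Put
$$\Omega=\{(x,y)\in X\times Z\mid \hat g(x,y)\le0\}.$$
For $(x,y)\in\Omega$, the choice $z=y$ contributes $0$ to the maximum defining $\Psi$, and every infeasible $z$ contributes a negative number. Hence $0\le\Psi\le f-\varphi$ on $\Omega$. It also follows that, on $\Omega$, our $\Psi$ agrees with that of [3], where only feasible $z$ are used.

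For $\delta\ge0$, let
$$M_\delta(x)=\{y\in Z\mid \hat g(x,y)\le\delta,\ \Psi(x,y)\le\delta\},\qquad X_\delta=\{x\in X\mid \min_{z\in Z}\hat g(x,z)<-\delta\},$$
and
$$V_\delta^-=\inf\{F(x,y)\mid x\in X,\ y\in M_\delta(x)\},\qquad V_\delta^+=\inf_{x\in X_\delta}\ \max_{y\in M_\delta(x)}F(x,y).$$
Define also
$$\Phi(x)=\min_{M_0(x)}F(x,\cdot),\qquad \Phi_o(x)=\min_{S(x)}F(x,\cdot),\qquad\Phi_p(x)=\max_{S(x)}F(x,\cdot),$$
all three being $2$ if $(P[x])$ is infeasible. Their infima over $X$ are denoted by $V$, $V_o$ and $V_p$. These are the values of (LLΨR), of (BOP) and of the pessimistic problem. Since $S(x)\subset M_0(x)\subset M_\delta(x)$,
$$V_\delta^-\le V_0^-=V\le V_o\le V_p\le V_0^+\le V_\delta^+.\tag{2.1}$$
For the data (1.1) we write $V(t,s)$, $V^\pm_\delta(t,s)$, and so on.

### 2.2. Partial calmness and exact penalization

We call $\Psi^\theta$ an *exact penalty* if $F+\kappa\Psi^\theta\ge V_o$ on $\Omega$ for some $\kappa>0$. We call (LLΨR) *partially calm of order $\theta$* at a feasible point if that point locally minimizes $F+\kappa\Psi^\theta$ on $\Omega$ for some $\kappa>0$. The case $\theta=1$ is the property used in [3]. Set
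$$\kappa_\theta=\sup_{\delta>0}\frac{V_\delta^+-V_\delta^-}{\delta^\theta}.$$

**Proposition 2.1.** *Let $\theta>0$ and $\kappa_\theta<\infty$. Then:*

(i) *$V=V_o=V_p$, and $F+\kappa_\theta\Psi^\theta\ge V_o$ on $\Omega$.*

(ii) *If continuous functions $\tilde f,\tilde g_j$ differ from $f,g_j$ by at most $\varepsilon>0$ on $X\times Z$, then the resulting optimistic and pessimistic values differ from $V_o$ by at most $\kappa_\theta(2\varepsilon)^\theta$.*

*Proof.* (i) The equalities follow from (2.1) as $\delta\downarrow0$. If $(x,y)\in\Omega$ and $\delta>\Psi(x,y)$, then $F(x,y)\ge V^-_\delta\ge V_o-\kappa_\theta\delta^\theta$. Let $\delta\downarrow\Psi(x,y)$.

(ii) Let $\tilde S$ be the perturbed solution map and let $y\in\tilde S(x)$. Then $\hat g(x,y)\le\varepsilon$. Every $z$ with $\hat g(x,z)<-2\varepsilon$ is feasible for the perturbed problem, so $f(x,y)-f(x,z)\le2\varepsilon$ for such $z$. Thus $\tilde S(x)\subset M_{2\varepsilon}(x)$. Moreover, $\tilde S(x)\neq\emptyset$ for $x\in X_{2\varepsilon}$. Both perturbed values therefore lie in $[V^-_{2\varepsilon},V^+_{2\varepsilon}]$, and so does $V_o$. □

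### 2.3. Small sets

The Hausdorff content $\mathcal H^D_\infty(E)$ is the infimum of $\sum_i(\operatorname{diam}A_i)^D$ over countable covers $(A_i)$ of $E$. It vanishes exactly when the $D$-dimensional Hausdorff measure does. In the plane, $\mathcal H^2_\infty$ dominates Lebesgue outer measure $|\cdot|$.

In a complete metric linear space, a set is *prevalent* if its complement is *shy* in the sense of [9]. We use two facts from [9]. A Borel set is shy if it meets every translate of some fixed nonzero finite-dimensional subspace in a Lebesgue null set. A countable union of shy sets is shy.

### 2.4. Generalized differentiation

For a locally Lipschitz function $c$, let $c^\circ(u,d)$ and $\partial c(u)$ be Clarke's directional derivative and subdifferential. The second-order derivative of Páles and Zeidan [17] is
$$c^{\circ\circ}(u,d)=\limsup_{\varepsilon\downarrow0}\,2\varepsilon^{-2}\big(c(u+\varepsilon d)-c(u)-\varepsilon c^\circ(u,d)\big).$$

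## 3. Equivalence and Exact Penalization

We begin with two examples showing what can go wrong for an individual problem.

**Example 3.1.** Let $Z=[0,2]$, $F=1-y/2$, $f=y$ and $g=y^2(y-1)(y-2)$. The follower's feasible set is $\{0\}\cup[1,2]$, so $S(x)=\{0\}$ and $V_o=1$. No strictly feasible point is better than $y=1$, so $M_0(x)=\{0,1\}$ and $V=1/2$. In particular, the equality of feasible sets in [3, Lemma 4.1(2)] needs an additional hypothesis.

**Example 3.2.** Let $X=Z=[-1,1]$, $F=(1-y)/2$ and $g=e^{-1/y^2}-x-s$. Here $|s|<1$, and the exponential is $0$ at $y=0$. Let $f$ be any $C^1$ function with $\partial_yf\ge1/2$.

For $x\ge-s$, the follower's feasible set is an interval $[-a,a]$ and $S(x)=\{-a\}$. For $x<-s$ it is empty. Thus $V_o=1/2$, and on $\Omega$
$$F+f-\varphi\ge\tfrac12(1-y)+\tfrac12(y+a)\ge V_o .$$
However, for $0<a<1$ the point $y=a$ satisfies $F=V_o-a/2$ and $\Psi\le x+s=e^{-1/a^2}$. Hence no positive power of $\Psi$ is exact.

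The next lemma is the reason for adding the same term $tF$ to the objective and to the constraints.

**Lemma 3.1.** *Let $\delta\ge0$, $\tau>0$ and $h>\tau V_\delta^-(t,s)+2\delta$. Then*
$$V_\delta^+(t+\tau,s+h)\le\frac{h+2\delta}{\tau}.$$

*Proof.* The claim is trivial if $V^-_\delta(t,s)=2$. Otherwise, let unprimed symbols refer to $(t,s)$ and primed symbols to $(t+\tau,s+h)$. Then $f'=f+\tau F$ and $\hat g'=\hat g+\tau F-h$. Choose $x\in X$ and $y\in M_\delta(x)$ with $h>\tau F(x,y)+2\delta$. We suppress $x$ from the function arguments.

We have $\hat g'(y)\le\delta+\tau F(y)-h<-\delta$, so $x\in X'_\delta$. Let $y'\in M'_\delta(x)$. Testing $\Psi'(y')\le\delta$ with $z=y$ gives $f'(y')-f'(y)\le\delta$. Hence
$$f(y)-f(y')\ge\tau F(y')-\tau F(y)-\delta\ge\tau F(y')-h-\delta .$$
From $\hat g'(y')\le\delta$ we also get
$$-\hat g(y')\ge\tau F(y')-h-\delta .$$
Testing $\Psi(y)\le\delta$ with $z=y'$ now yields $\tau F(y')-h-\delta\le\delta$. This holds for every $y'\in M'_\delta(x)$, which proves the claim. □

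**Theorem 3.1.** *For all $(t,s)$ outside a countable union of Lipschitz curves, $\Phi$ is the lower semicontinuous envelope on $X$ of both $\Phi_o$ and $\Phi_p$. In particular, $V=V_o=V_p$ for these parameters.*

*Proof.* For rational $p<p'$, let
$$N=\{(t,s)\mid V(t,s)<p,\ V_0^+(t,s)>p'\}.$$
By Lemma 3.1 with $\delta=0$, no segment joining two points of $N$ has slope in $[p,p']$. After a rotation, $N$ is therefore contained in the graph of a Lipschitz function. By (2.1), we have $V=V_o=V_p$ outside these countably many graphs.

Apply this with $X\cap B$ in place of $X$, for every closed ball $B$ with rational center and radius that meets $X$. Outside countably many curves, $\Phi$, $\Phi_o$ and $\Phi_p$ have equal infima on each $X\cap B$. They therefore have the same lower semicontinuous envelope. Finally, $\Phi$ is lower semicontinuous because the graph of $M_0$ is compact. □

We now state the main result.

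**Theorem 3.2.** *Let $0<\theta\le1/2$. There is a constant $C_\theta$, depending only on $\theta$, such that for all bounded intervals $I,J$ and all $\lambda>0$,*
$$\mathcal H_\infty^{1+2\theta}\big(\{(t,s)\in I\times J\mid\kappa_\theta(t,s)>\lambda\}\big)\le C_\theta\,\frac{|I|+|J|}{\lambda^2}.\tag{3.1}$$
*Consequently, outside a set of zero $(1+2\theta)$-dimensional Hausdorff measure, $\kappa_\theta(t,s)$ is finite and $\Psi^\theta$ is an exact penalty.*

*Proof.* Let $E$ be the set in (3.1) and let $\rho=|I|+|J|$. If $\rho<\lambda^{-1/\theta}$, then $\mathcal H^{1+2\theta}_\infty(E)\le\rho^{1+2\theta}\le\rho\lambda^{-2}$. So assume $\lambda^{-1/\theta}\le\rho$. Below, $C$ denotes constants that depend only on $\theta$.

**Step 1: a set of lines for each point of $E$.** For $P=(t,s)\in E$, choose $\delta>0$ with
$$\Delta:=V^+_\delta(P)-V_\delta^-(P)>\lambda\delta^\theta .$$
Write $v^\pm=V^\pm_\delta(P)$ and set
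$$w=24(\Delta/\lambda)^{1/\theta},\qquad\tau=w/\Delta .$$
Then $0<\Delta\le2$ and $2\delta<w/12$. Let $L(P)$ be the set of lines $l(t')=s-b+p(t'-t)$ with
$$\frac w{12}<b<\frac w4,\qquad v^-+\frac\Delta3<p<v^+-\frac\Delta3 .$$
In slope–intercept coordinates, $L(P)$ is an open set of area $w\Delta/18$.

**Step 2: along each such line, $V$ crosses the slope.** We claim that every $l\in L(P)$, with slope $p$, satisfies
$$V(t-\tau,l(t-\tau))>p>V(t+\tau,l(t+\tau)).\tag{3.2}$$
For the second inequality, put $h=p\tau-b$. Then $h>\tau v^-+w/12>\tau v^-+2\delta$. Lemma 3.1 and (2.1) give
$$V(t+\tau,l(t+\tau))\le p-(b-2\delta)/\tau<p .$$
For the first inequality, let $P'=(t-\tau,l(t-\tau))$ and suppose that $V(P')\le p$. We have $P=P'+(\tau,h)$ with $h=p\tau+b>\tau V^-_\delta(P')+2\delta$. Lemma 3.1 gives
$$v^+\le p+(b+2\delta)/\tau<p+\Delta/3,$$
which contradicts the choice of $p$.

**Step 3: points that share a line are close.** Let $l$ be a line of slope $p$. By Lemma 3.1 with $\delta=0$ and (2.1), if $V(t_1,l(t_1))<p$, then $V(t_2,l(t_2))\le p$ for all $t_2\ge t_1$. Together with (3.2), this shows that for $P,P_*\in E$,
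$$L(P)\cap L(P_*)\ne\emptyset\quad\Longrightarrow\quad|t-t_*|<\tau+\tau_* .\tag{3.3}$$

**Step 4: selection.** We use Vitali's procedure. For $k=0,1,2,\dots$ in turn, select a maximal collection of points with $2^{-k}<\Delta\le2^{1-k}$ whose sets $L(P)$ are disjoint from each other and from all those selected before. The sets $L(P)$ are open and nonempty, so this gives countably many points $P_i$.

By maximality, for each $P\in E$ there is an $i$ such that $\Delta\le2\Delta_i$ and $L(P)\cap L(P_i)$ contains a line $l$. Then $w\le Cw_i$ and $\tau\le C\tau_i$. The line $l$ passes within vertical distance $w/4$ of $P$ and $w_i/4$ of $P_i$, and its slope differs from $v_i^-$ by at most $\Delta_i$. Using (3.3) and $\tau_i\Delta_i=w_i$, we obtain
$$|t-t_i|\le C\tau_i,\qquad|s-s_i-v_i^-(t-t_i)|\le Cw_i .\tag{3.4}$$

**Step 5: summation.** Since $0\le v_i^-\le2$ and $\tau_i/w_i=1/\Delta_i\ge1/2$, the parallelogram (3.4) can be covered by $C/\Delta_i$ sets of diameter at most $Cw_i$. Since $w_i^{2\theta}=24^{2\theta}\Delta_i^2/\lambda^2$,
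$$\mathcal H^{1+2\theta}_\infty(E)\le C\sum_i\frac{w_i^{1+2\theta}}{\Delta_i}\le\frac C{\lambda^2}\sum_iw_i\Delta_i\le\frac C{\lambda^2}\sum_i|L(P_i)| .$$
The sets $L(P_i)$ are disjoint. All their lines have slope in $(0,2)$ and pass within vertical distance $C\lambda^{-1/\theta}\le C\rho$ of $I\times J$. The set of all such lines has area at most $C\rho$. This proves (3.1).

The last assertion follows by letting $\lambda\to\infty$ and applying Proposition 2.1. □

**Remark 3.1.** For $\delta=0$, Lemma 3.1 gives the Burgers-type inequality $\partial_tV+V\partial_sV\le0$ wherever $V$ is differentiable. The sheared boxes (3.4) were suggested by the geometry of intrinsic Lipschitz graphs in the Heisenberg group [6], where the same operator appears. No result of that theory is used.

**Corollary 3.1.** *There is an absolute constant $C$ with the following property. Let $(t,s)$ be uniformly distributed in $[0,\eta]^2$, and let $\lambda>0$. With probability at least $1-C/(\eta\lambda^2)$, the problem with data (1.1) satisfies*
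$$F+\lambda\sqrt\Psi\ge V_o\qquad\text{and}\qquad F+\mu\Psi\ge V_o-\frac{\lambda^2}{4\mu}\qquad\text{on }\Omega,\text{ for all }\mu>0 .$$
*On the same event, every continuous perturbation of its lower-level objective and constraints of uniform size at most $\varepsilon$ changes $V_o$ by at most $\lambda\sqrt{2\varepsilon}$.*

*Proof.* Use (3.1) with $\theta=1/2$, Proposition 2.1, and the inequality $\lambda\sqrt\Psi\le\mu\Psi+\lambda^2/(4\mu)$. □

## 4. Sharpness

**Example 4.1 (the exponent).** Let $X$ be a point, $Z=[0,1]$, $F=y$, $f=(y-1/2)^2$ and $g=-1$. For all $C^2$-close lower-level data, the follower has a unique solution $\bar y$, which is interior, and $\Psi(\bar y-\varepsilon)=O(\varepsilon^2)$. Hence $\Psi^\theta$ is not exact, even locally, for any $\theta>1/2$. This applies in particular to all small $(t,s)$.

**Example 4.2 (the tail).** Keep $X$, $Z$, $F$ and $g$, and take $f=0$. For $(t,s)\in[-1,0)\times[0,1]$, we have $V_o=1$ and $\Psi(0)=|t|$. Exactness of $\sqrt\Psi$ thus requires $\kappa\ge|t|^{-1/2}$. For $\lambda\ge1$, the required parameter exceeds $\lambda$ on a set of area $\lambda^{-2}$. So the power of $\lambda$ in (3.1) cannot be improved for $\theta=1/2$.

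**Theorem 4.1.** *For each $\theta\in(0,1/2]$, there is a problem with Lipschitz data, $n=3$ and $m=q=1$, for which the parameters $(t,s)$ where $\Psi^\theta$ is not exact form a set of Hausdorff dimension $1+2\theta$.*

*Proof.* The upper bound follows from Theorem 3.2. For the lower bound we build a Cantor set, in the manner of the usual proof of Jarník's theorem [4].

**Step 1: the data.** The leader chooses $x=(t_0,s_0,\Delta)$ in a compact set $X\subset[0,\frac12]\times[0,1]\times[0,\frac14]$, specified in Step 2. Put $p=\frac34-t_0$ and $Z=\{-1\}\cup[0,1]$. Let
$$F(x,-1)=p-\Delta,\qquad F(x,y)=p+(1-p)y\quad(0\le y\le1),$$
$$f=-y,\qquad g=s_0-t_0F .$$
For $t\in[0,\frac12]$, the function $f^t$ is strictly decreasing in $y\in Z$. Moreover,
$$g^{t,s}=(t-t_0)(F-p)-\xi,\qquad\text{where }\ \xi=s-s_0-p(t-t_0).$$
We need two facts for $t\in[0,\frac12]$.

(a) *If $y\in M_0(x)$ and $F(x,y)<\frac34-t$, then $0\le t-t_0<\Delta$ and $-\Delta^2\le\xi\le0$.*

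Indeed, $y<1$, and no $z>y$ is strictly feasible. If $t<t_0$, then $g^{t,s}(x,1)<g^{t,s}(x,y)\le0$, which is impossible. So $t\ge t_0$, and $F(x,y)<\frac34-t\le p$. This forces $y=-1$ and $t-t_0<\Delta$. The inequalities $g^{t,s}(x,0)\ge0\ge g^{t,s}(x,-1)$ then give the bounds on $\xi$.

(b) *If $0\le t-t_0\le\Delta/2$ and $0\le\xi\le\delta$, then $(x,-1)\in\Omega$, $\Psi(x,-1)\le\delta$ and $F(x,-1)\le\frac34-t-\frac\Delta2$.*

The bound on $\Psi$ holds because $-g^{t,s}(x,z)\le\xi$ for all $z\in[0,1]$. The other two claims are immediate.

**Step 2: the Cantor set.** Let $E_0=[0,\frac12]\times[0,1]$. Given $E_{j-1}$, a finite union of closed parallelograms, choose a small $\Delta_j\in(0,4^{-j}]$ and put
$$\delta_j=(\Delta_j/j)^{1/\theta}\le\Delta_j^2 .$$
The points $(t_0,s_0)\in\Delta_j\mathbb Z\times3\Delta_j^2\mathbb Z$ define a partition of the plane into the cells
$$\{(t,s)\mid0\le t-t_0<\Delta_j,\ -\Delta_j^2\le\xi<2\Delta_j^2\}.$$
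Select the cells contained in $E_{j-1}$, and let $U_j$ be their union. Cells that meet $E_0$ have diameter at most $3\Delta_j$. For small $\Delta_j$ we therefore have $|U_j|\ge(1-2^{-j})|E_{j-1}|$. Let $E_j$ be the union, over the selected cells, of the strips
$$\{(t,s)\mid\Delta_j/4\le t-t_0\le\Delta_j/2,\ \delta_j/2\le\xi\le\delta_j\}.$$
Put $E=\bigcap_jE_j$. Let $X$ be the closure of the set of all selected triples $(t_0,s_0,\Delta_j)$. The points added by taking the closure have $\Delta=0$.

Let $(t,s)\in E$. At each level this point lies in exactly one cell, and in that cell $\xi>0$. So the conclusion of (a) holds for no $x\in X$, and $V_o\ge V\ge\frac34-t$. By (b), for every $\kappa>0$ and every $j>2\kappa$,
$$\inf_\Omega(F+\kappa\Psi^\theta)\le\tfrac34-t-\tfrac12\Delta_j+\kappa\Delta_j/j<V_o .$$
Thus $\Psi^\theta$ is exact at no point of $E$.

**Step 3: the dimension.** Let $\mu_j$ be normalized Lebesgue measure on $E_j$, and let $B_r$ be any disc of radius $r$. The density of $\mu_j$ is at most $48\Delta_j^2/(\delta_j|E_{j-1}|)$. A vertical segment of length $2r$ meets $E_j$ in length at most $C(r/\Delta_j^2+1)\min\{r,\delta_j\}$. Therefore
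$$\mu_j(B_r)\le\frac C{|E_{j-1}|}\,(r^2+r\Delta_j^2)\min\{1,r/\delta_j\}.$$
Put $D_j=1+2\theta(1-1/j)\in[1,2)$. Since $\min\{1,r/\delta_j\}\le(r/\delta_j)^{D_j-1}$, we get, for $r\le\sqrt{\Delta_j}$,
$$\mu_j(B_r)\le\frac{C}{|E_{j-1}|}\big(\Delta_j^{1-D_j/2}+j^2\delta_j^{2\theta/j}\big)\,r^{D_j}\le r^{D_j},\tag{4.1}$$
provided $\Delta_j$ was chosen small enough.

For $r>\sqrt{\Delta_j}$, note that $\mu_j$ gives each cell the same mass as normalized Lebesgue measure on $U_j$ does. Hence, with concentric discs,
$$\mu_j(B_r)\le(1-2^{-j})^{-1}\mu_{j-1}\big(B_{(1+3\cdot2^{-j})r}\big).\tag{4.2}$$

Fix $0<D<1+2\theta$, and let $A_j<\infty$ be the supremum of $\mu_j(B_r)/r^D$ over all discs. By (4.1) and (4.2),
$$A_j\le\max\{1,(1+C2^{-j})A_{j-1}\}$$
for large $j$. So $(A_j)$ is bounded. Any weak limit point $\mu$ of $(\mu_j)$ is a probability measure on $E$ with $\mu(B_r)\le(\sup_jA_j)\,r^D$ for all open discs. The mass distribution principle [4] gives $\dim E\ge D$. Let $D\uparrow1+2\theta$. □

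## 5. Local Solutions and Second-Order Necessary Optimality Conditions

Applying Theorem 3.2 to countably many auxiliary objectives gives information about all local solutions at once. Part (i) below is a bilevel counterpart of the generic closure description for generalized semi-infinite programs in [7].

**Theorem 5.1.** *Let $Q$ be a compact box with nonempty interior containing $X\times Z$. Let $k\in\{0,1,\dots,\infty\}$ and fix $F\in C^k(Q)$. For a prevalent set of $(f,g)\in C^k(Q)^{1+q}$, the following hold.*

(i) *The feasible set of (LLΨR) is the closure of the feasible set of (BOP).*

(ii) *Every local solution of (BOP) is a local solution of (LLΨR), and (LLΨR) is partially calm of order $1/2$ at each of its local solutions.*

*Proof.* For each open ball $B\subset\mathbb R^{n+m}$ with rational center and radius, fix a smooth function $\chi_B$ with values in $[0,1]$ that equals $0$ on $B$ and $1$ outside the concentric ball $2B$. Consider the countably many upper-level objectives
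$$\Theta=\chi_B\qquad\text{and}\qquad\Theta=(F+2\chi_B)/3 .$$
Let $\mathcal N_\Theta$ be the set of $(f,g)$ for which the problem with objective $\Theta$ has $\kappa_{1/2}=\infty$.

By compactness, $V^-_\delta$ is lower semicontinuous in $(f,g)$. For fixed $x$, the condition $x\in X_\delta$ is open in $(f,g)$, and $\max_{M_\delta(x)}\Theta(x,\cdot)$ is upper semicontinuous where it holds. Thus $V^+_\delta$ is upper semicontinuous. Since $V_\delta^+-V_\delta^-$ is nondecreasing in $\delta$, rational $\delta$ suffice in the definition of $\kappa_{1/2}$. Hence $\mathcal N_\Theta$ is Borel.

By Theorem 3.2, $\mathcal N_\Theta$ is null in every translate of the span of $(\Theta,\dots,\Theta)$ and $(0,1,\dots,1)$. So $\bigcup_\Theta\mathcal N_\Theta$ is shy. Fix $(f,g)$ outside this union, and let $M$ be the feasible set of (LLΨR). It is closed and contains $\operatorname{gph}S$.

(i) Let $\bar u\in M\cap B$. For $\Theta=\chi_B$ we have $V=0$, so $V_o=0$ by Proposition 2.1. Thus $\operatorname{gph}S$ meets $2B$. Since $B$ can be arbitrarily small, $\bar u$ lies in the closure of $\operatorname{gph}S$.

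(ii) The first claim follows from (i) and the continuity of $F$. Let $\bar u$ be a local solution of (LLΨR), and choose $B\ni\bar u$ such that $\bar u$ minimizes $F$ on $M\cap2B$. Then $\bar u$ minimizes $\Theta=(F+2\chi_B)/3$ on all of $M$. Proposition 2.1, applied to $\Theta$, gives $F+3\kappa_{1/2}\sqrt\Psi\ge F(\bar u)$ on $\Omega\cap B$. □

Calmness of order $1/2$ suffices for second-order conditions. The proof uses parabolic arcs, as in [3], but the resulting condition compares the second derivative of $\Psi$ with the square of the first derivative of $F$.

**Theorem 5.2.** *Let $F,G,f,g$ be locally Lipschitz. Let $\bar u=(\bar x,\bar y)$ be feasible for (LLΨR), with $\bar y\in\operatorname{int}Z$. Suppose that $\bar u$ locally minimizes $F+\kappa\sqrt\Psi$ on $\Omega$ for some $\kappa>0$, as in Theorem 5.1(ii). Put $c_0=\Psi$, and let $c_1,\dots,c_N$ be the constraints $G_i,g_j$ active at $\bar u$. Let $d$ satisfy $F^\circ(\bar u,d)<0$ and $c_i^\circ(\bar u,d)\le0$ for $i=0,\dots,N$. Set*
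$$I_0=\{i\mid c_i^\circ(\bar u,d)=0\},\qquad a_0=2\kappa^{-2}F^\circ(\bar u,d)^2,\qquad a_i=0\quad(i\ge1).$$

(i) *There is no $r\in\mathbb R^{n+m}$ with*
$$c_i^\circ(\bar u,r)+c_i^{\circ\circ}(\bar u,d)<a_i\qquad\text{for all }i\in I_0.\tag{5.1}$$

(ii) *If $c_i^{\circ\circ}(\bar u,d)$ is finite for all $i\in I_0$, then there are $\lambda_i\ge0$, $i\in I_0$, not all zero, with*
$$0\in\sum_{i\in I_0}\lambda_i\partial c_i(\bar u),\qquad\sum_{i\in I_0}\lambda_i\big(c_i^{\circ\circ}(\bar u,d)-a_i\big)\ge0 .$$

*Proof.* (i) Suppose that $r$ solves (5.1), and put $u_\varepsilon=\bar u+\varepsilon d+\frac12\varepsilon^2r$. For $i\notin I_0$, we have $c_i(u_\varepsilon)<0$ for small $\varepsilon>0$. For $i\in I_0$, adding and subtracting $c_i(\bar u+\varepsilon d)$ gives
$$\limsup_{\varepsilon\downarrow0}2\varepsilon^{-2}c_i(u_\varepsilon)\le c_i^\circ(\bar u,r)+c_i^{\circ\circ}(\bar u,d)<a_i .$$
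Hence there is $a\in(0,a_0)$ such that $u_\varepsilon\in\Omega$ and $\Psi(u_\varepsilon)\le\frac12a\varepsilon^2$ for small $\varepsilon$. For such $\varepsilon$,
$$F(u_\varepsilon)+\kappa\sqrt{\Psi(u_\varepsilon)}\le F(\bar u)+\varepsilon\big(F^\circ(\bar u,d)+\kappa\sqrt{a/2}+o(1)\big)<F(\bar u).$$
This contradicts local minimality.

(ii) By (i), $I_0$ is nonempty and the convex system (5.1) is inconsistent. The Fan–Glicksberg–Hoffman theorem [5] states that if finitely many real-valued convex functions are never simultaneously negative, then some convex combination of them is nonnegative everywhere. So there are $\lambda_i\ge0$, not all zero, with
$$\sum_{i\in I_0}\lambda_i\big(c_i^\circ(\bar u,r)+c_i^{\circ\circ}(\bar u,d)-a_i\big)\ge0\qquad\text{for all }r .$$
Taking $r=0$ gives the inequality. Positive homogeneity gives $\sum_i\lambda_ic_i^\circ(\bar u,\cdot)\ge0$, which is equivalent to the inclusion. □

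**Example 5.1.** Let $X=[-1,1]$, $Z=[-2,2]$, $f=(y-x)^2$ and $g=-1$, and let $F$ be smooth. Near $\bar u=0$ we have $\Psi=(y-x)^2$. The conclusion of Theorem 5.2 reads $|\nabla F(0)^\top d|\le\kappa|d_2-d_1|$ for all $d$. This gives the correct stationarity condition $\partial_xF(0)+\partial_yF(0)=0$. Partial calmness of order one would force $\nabla F(0)=0$.

## Conclusion

Without a lower-level constraint qualification, the Ψ-reformulation of an individual problem may have the wrong value, or may admit no exact power penalty. Within the family (1.1), the first failure is confined to countably many Lipschitz curves. For $0<\theta\le1/2$, failure of order $\theta$ is confined to a set of zero $(1+2\theta)$-dimensional measure, and this dimension is sharp. These results require compactness, continuity and upper-level constraints that do not involve $y$. The case of active coupling constraints $G(x,y)\le0$ is not settled here.

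## References

[1] J. Bolte, Q.-T. Le, E. Pauwels, S. Vaiter, Geometric and computational hardness of bilevel programming, arXiv:2407.12372.

[2] F. H. Clarke, A new approach to Lagrange multipliers, Math. Oper. Res. 1 (1976), 165–174.

[3] Z. Dardour, L. Lafhim, E. M. Kalmoun, Primal and dual second-order necessary optimality conditions in bilevel programming, J. Appl. Numer. Optim. 6 (2024), 153–175.

[4] K. Falconer, Fractal Geometry: Mathematical Foundations and Applications, Wiley, 1990.

[5] K. Fan, I. Glicksberg, A. J. Hoffman, Systems of inequalities involving convex functions, Proc. Amer. Math. Soc. 8 (1957), 617–622.

[6] B. Franchi, R. Serapioni, F. Serra Cassano, Differentiability of intrinsic Lipschitz functions within Heisenberg groups, J. Geom. Anal. 21 (2011), 1044–1084.

[7] H. Günzel, H. Th. Jongen, O. Stein, On the closure of the feasible set in generalized semi-infinite programming, Cent. Eur. J. Oper. Res. 15 (2007), 271–280.

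[8] R. Henrion, T. Surowiec, On calmness conditions in convex bilevel programming, Appl. Anal. 90 (2011), 951–970.

[9] B. R. Hunt, T. Sauer, J. A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992), 217–238.

[10] X. Jiang, C. He, M. Hong, S. Zhang, On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem, arXiv:2605.14409.

[11] H. Th. Jongen, V. Shikhman, Bilevel optimization: on the structure of the feasible set, Math. Program. 136 (2012), 65–89.

[12] R. Ke, W. Yao, J. J. Ye, J. Zhang, Generic property of the partial calmness condition for bilevel programming problems, SIAM J. Optim. 32 (2022), 604–634.

[13] P. Loridan, J. Morgan, Weak via strong Stackelberg problem: new results, J. Global Optim. 8 (1996), 263–287.

[14] Z.-Q. Luo, J.-S. Pang, D. Ralph, S.-Q. Wu, Exact penalization and stationarity conditions of mathematical programs with equilibrium constraints, Math. Program. 75 (1996), 19–76.

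[15] P. Mehlitz, L. I. Minchenko, A. B. Zemkoho, A note on partial calmness for bilevel optimization problems with linearly structured lower level, Optim. Lett. 15 (2021), 1277–1291.

[16] D. A. Molodtsov, The solution of a class of non-antagonistic games, USSR Comput. Math. Math. Phys. 16 (1976).

[17] Z. Páles, V. M. Zeidan, Nonsmooth optimum problems with constraints, SIAM J. Control Optim. 32 (1994), 1476–1502.

[18] J. J. Ye, Constraint qualifications and KKT conditions for bilevel programming problems, Math. Oper. Res. 31 (2006), 811–824.

[19] J. J. Ye, D. L. Zhu, Optimality conditions for bilevel programming problems, Optimization 33 (1995), 9–27.

[20] J. J. Ye, D. L. Zhu, Q. J. Zhu, Exact penalization and necessary optimality conditions for generalized bilevel programming problems, SIAM J. Optim. 7 (1997), 481–507.
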